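# Gumbel Duality: The Exact Capacity of Distortion-Free LLM Watermarking at Every Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark hides a message in text generated by a large language model (LLM). Gilani et al. expressed the capacity of distortion-free watermarking as an optimization problem, assuming i.i.d. next-token distributions of known law. They solved it when every token is a fair choice between two candidates. We determine how much can be embedded in an arbitrary LLM of which only the entropy is known. As in their model, the watermarker sees the next-token distributions one at a time, and the decoder never sees them. For a large vocabulary, the highest rate that can be guaranteed at $h$ nats of entropy per token is

$$C(h)=\max_{0\le\beta<1}\{\beta(h+\gamma)-\log\Gamma(1-\beta)\},$$

where $\gamma$ is Euler's constant. We give the exact value for every vocabulary size, a strong converse, and a polynomial-time code that achieves it. The same number is the optimal false-alarm exponent in zero-bit watermarking. We also solve the optimization problem of Gilani et al. for all Gumbel-softmax sources, where Gumbel-max sampling is the unique optimum. Finally, we obtain the sharp form of the strong functional representation lemma: the best possible bound on the conditional entropy at mutual information $I$ is $C^{-1}(I)$, for every $I$.

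## I. Introduction

A multi-bit watermark lets a provider place an identifier inside generated text and read it back with a secret key. It is *distortion-free* if the text, averaged over the key, has exactly the model's distribution. Since the decoder usually lacks the prompt, it cannot reconstruct the distributions from which the tokens were drawn.

Gilani et al. [1] model these distributions as a channel state that is revealed causally to the encoder. When they are i.i.d. copies of a random distribution $Q$, the capacity is

$$R_{\rm cap}(Q)=\max I(W;X).\tag{1}$$

The maximum is over $W$ independent of $Q$ and tokens $X=x(W,Q)$ whose conditional law given $Q$ is $Q$. They evaluate (1) when $Q$ is uniform on a random pair of tokens, and show that their scheme ArcMark is optimal in that case. They leave realistic distributions open.

In a deployed model the next-token distributions are dependent, and their law changes with the prompt. What a provider can readily measure is their entropy. This leads to two questions:

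**Q1)** What payload can be guaranteed for every LLM that has $h$ nats of entropy per token?

**Q2)** Which sampler attains it, and can the message be decoded efficiently?

We answer both exactly. The main idea is a symmetry between the model and the key. Let $Z$ and $G$ be independent vectors of Gumbel variables, and select the token

$$X=\arg\max_x\{Z(x)+\beta G(x)\}.$$

Given $Z$, this is Aaronson's Gumbel-max watermark [2], with key $G$, applied to a model with logits $Z/\beta$. Given $G$, it is again Gumbel-max sampling, now with the *model* supplying the noise. The first reading gives a rate that depends only on the entropy. The second shows that no sampler does better on this model.

Our contributions are the following.

- We find the capacity of the class of all LLMs with a given entropy, with no independence or stationarity assumption. A polynomial-time code achieves it (Theorem 2 and Corollary 3).
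- We evaluate (1) on a family of full-support sources. The family contains a least favorable source for every token marginal and entropy (Theorem 4).
- We determine the best possible bound in the strong functional representation lemma (Theorem 5).
- We give a finite-length error bound for each individual text, allowing insertions, deletions and substitutions (Theorem 1).

### Related Work

**Zero-bit Watermarks.** Aaronson [2] showed that $O(h^{-2}\log(1/\delta))$ tokens suffice to detect the Gumbel-max watermark with error $\delta$. Li et al. [3] optimize its detector when the largest token probability is bounded. Tsur et al. [4] design samplers by optimal transport under a similar constraint. The closest result is due to Lattimore [5], who shows that for symmetric i.i.d. sources the Gumbel-max watermark has optimal detection time up to logarithmic factors. Our optimality result is exact and covers all samplers, in the worst case over models of a given entropy.

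**Multi-bit Watermarks.** Our sampler and its basic score are not new. Fernandez et al. [6] let the message select the noise vector, and Fu et al. [7] use the Gumbel value of the observed token as a score. He et al. [8] obtain entropy-based rates in a setting where the scheme is matched to the text distribution. Guo et al. [9] give the encoder noncausal access to the token distributions, and [10] uses feedback for variable-length coding. We keep the causal model of [1].

**Functional Representation.** Harsha et al. [11] showed that one use of a channel can be simulated with $I+O(\log(I+2))$ bits, where $I$ is the mutual information. Braverman and Garg [12] showed that a logarithmic term is necessary. Li and El Gamal [13] proved the conditional-entropy bound $I+\log_2(I+1)+4$ bits and gave examples within five bits of it. Later work, such as [14], lowered the constant. To our knowledge the optimal bound was not known. We use the Poisson construction of [13] with a different analysis, and give a matching lower bound.

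**Gumbel Variables and Entropy.** Entropy is the value of an optimal transport problem with Gumbel noise, a fact known in discrete choice theory [15]. Lemma A.2 is its conditional form. The new step is to apply it to the randomness of the model, which produces a tight converse.

## II. Problem Statement

**Notation.** Logarithms are natural. The vocabulary is $\mathcal X=[1:N]$, with $N\ge2$. We write $\operatorname{softmax}(a)$ for the distribution proportional to $e^{a(x)}$. A *standard Gumbel* variable is $A=-\log E$, where $E$ is exponential with mean one. It satisfies $\mathbb EA=\gamma$ and $\mathbb Ee^{sA}=\Gamma(1-s)$ for $s<1$. A *Gumbel vector* has i.i.d. standard Gumbel coordinates.

An LLM, together with its prompt, is an arbitrary distribution $P$ on $\mathcal X^n$. Its next-token distributions are $Q_t=P(\cdot\mid X_{1:t-1})$.

The watermarker holds a uniform message $M\in\mathcal M$, side information $S$ shared with the decoder, and private randomness. These three are independent, and we collect them in $U$. A *watermark* consists of the law of $U$ and maps

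$$X_t=f_t(U,Q_1,\dots,Q_t),\qquad \hat M=g(X_{1:n},S),$$

none of which depends on $P$. Earlier tokens are functions of the arguments of $f_t$, so feedback is allowed.

The watermark is *distortion-free* if $X_{1:n}\sim P$ for every $P$ and every message. Our converse needs only this condition. Our codes also satisfy the token-by-token condition of [1].

Let $\mathcal L_n(h)$ be the set of LLMs for which $\sum_{t=1}^nH(Q_t)\ge nh$ almost surely. A rate $R$ is *achievable at entropy $h$* if there are distortion-free watermarks with $|\mathcal M|=\lceil e^{nR}\rceil$ and

$$\sup_{P\in\mathcal L_n(h)}\Pr(\hat M\ne M)\longrightarrow0 .$$

A *zero-bit* watermark has no message, and its decoder accepts or rejects. It has *false-alarm exponent $R$* if every fixed text is accepted with probability at most $e^{-nR}$ over $S$. Its error probability is the probability of rejecting the watermarked text.

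## III. Gumbel-Max Coding

The basic code has three stages.

**Message encoding:** The side information contains an independent Gumbel vector $G_t^m$ for every time $t$ and message $m$. The codeword of $m$ is $(G_1^m,\dots,G_n^m)$.

**Message embedding:** To send $m$, the watermarker outputs

$$X_t=\arg\max_x\{\log Q_t(x)+G_t^m(x)\}.\tag{2}$$

Given the past, this token has law $Q_t$ (Lemma A.1).

**Message decoding:** The decoder receives a text $y_{1:n'}$ in which at least $\ell$ of the generated tokens survive in order. It computes

$$D_m=\max_{\substack{t_1<\dots<t_\ell\\ j_1<\dots<j_\ell}}\ \sum_{i=1}^{\ell}G^m_{t_i}(y_{j_i})$$

and returns the message with the largest score. Without edits, $\ell=n'=n$ and $D_m=\sum_tG_t^m(y_t)$.

The following bound, proved in Appendix B, depends on the model only through the surprisal of the surviving tokens.

**Theorem 1.** Fix an LLM $P$, a message $m$, and a text $x$ with $P(x)>0$. Let $y\in\mathcal X^{n'}$ be any fixed text that contains $(x_t)_{t\in T}$ as a subsequence, where $|T|=\ell$. Put $\imath=-\sum_{t\in T}\log P(x_t\mid x_{1:t-1})$. Given that $m$ was sent and $x$ was generated, the probability that $y$ is not decoded to $m$ is at most

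$$\left[|\mathcal M|\binom n\ell\binom{n'}\ell e^{-\beta\imath}\,\Gamma(1-\beta)^\ell\right]^\rho\Gamma(1+\rho\beta)^\ell\tag{3}$$

for all $\beta\in(0,1)$ and $\rho\in(0,1]$.

The bound therefore holds against an editor who knows the model, the prompt and the message, but not the key. Without edits and with $\imath\ge nh$, a small $\rho$ makes (3) vanish exponentially at every rate below $C(h)$. We show next that, for large vocabularies, no watermark can guarantee more.

## IV. Capacity at a Given Entropy

For a Gumbel vector $G$ on $\mathcal X$ and $0<h<\log N$, define

$$\Lambda_N(\beta)=\mathbb E\log\frac1N\sum_{x}e^{\beta G(x)},\qquad C_N(h)=\max_{\beta\ge0}\{\beta(h+\gamma)-\Lambda_N(\beta)\}.\tag{4}$$

Our main theorem is proved in Appendix C.

**Theorem 2.** Let $0<h<\log N$. The capacity at entropy $h$ is $C_N(h)$. More precisely:

1. Every rate $0<R<C_N(h)$ is achievable. The code queries the model once per token, and encodes and decodes with $\operatorname{poly}(n)$ real operations.
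2. If $R>C_N(h)$, then for any sequence of distortion-free watermarks of rate $R$ there are LLMs in $\mathcal L_n(h)$ on which the error probability tends to one.
3. Both statements also hold for zero-bit watermarks with false-alarm exponent $R$.

For large vocabularies the answer has a closed form (Appendix D). Let $\psi=\Gamma'/\Gamma$.

**Corollary 3.** For every $h>0$ we have $C_N(h)\ge C(h)$ whenever $\log N>h$, and $C_N(h)\to C(h)$ as $N\to\infty$. The curve $C$ is given by

$$h=-\gamma-\psi(1-\beta),\qquad C=-\beta\,\psi(1-\beta)-\log\Gamma(1-\beta),\qquad 0<\beta<1.\tag{5}$$

It satisfies $C(h)=3h^2/\pi^2+O(h^3)$ as $h\to0$, and $C(h)=h-\log h-1+\gamma+o(1)$ as $h\to\infty$.

In the zero-bit setting, a false-alarm probability $\delta\to0$ therefore takes $(1+o(1))\log(1/\delta)/C_N(h)$ tokens in the worst case. For a large vocabulary and small entropy, this identifies $\pi^2/3$ as the optimal constant in Aaronson's bound, over all samplers and detectors.

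**The least favorable sources.** We now return to the i.i.d. setting of (1). For $\theta\in\mathbb R^N$, $\beta>0$ and a Gumbel vector $Z$, let

$$Q_{\theta,\beta}=\operatorname{softmax}(\theta+Z/\beta).$$

This is the Gumbel-softmax, or Concrete, distribution [16, 17]. It describes a model with arbitrary base logits $\theta$ and independent fluctuations due to context. The next theorem is proved in Appendix E.

**Theorem 4.** Let $G$ be a Gumbel vector.

1. For all $\theta$ and $\beta>0$,
$$R_{\rm cap}(Q_{\theta,\beta})=H(\mathbb EQ_{\theta,\beta})-\mathbb E\,H\big(\operatorname{softmax}(\beta(\theta+G))\big).$$
Gumbel-max sampling attains this value.
2. It is the only maximizer, even if $X$ may use private randomness. That is, every optimal pair $(W,X)$ satisfies $X=\arg\max_x\{\log Q_{\theta,\beta}(x)+\tilde G(x)\}$, where $\tilde G$ is a function of $W$ whose coordinate differences have the joint law of those of $G$.
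3. Let $\bar q$ have full support and let $0<h<H(\bar q)$. Among all sources with $\mathbb EQ=\bar q$ and $\mathbb EH(Q)=h$, the smallest capacity is attained by some $Q_{\theta,\beta}$.

By part 2, no finite-valued $W$ is optimal for these sources. In particular, the mutual information of the ArcMark sampler is strictly below capacity for each fixed choice of its parameters.

These sources also have a natural shape. For $\theta=0$ and $\beta<1$, the sorted probabilities converge as $N\to\infty$ to the Poisson–Dirichlet law with parameters $(\beta,0)$ [18]. Its $k$th largest mass decays as $k^{-1/\beta}$. The hardest distributions to watermark thus follow Zipf's law, and belong to the Pitman–Yor family used in language modeling [19].

**The sharp functional representation lemma.** The law of $X$ in (1) is fixed, so (1) asks for the smallest $H(X\mid W)$. The same question makes sense for any pair $(V,Y)$ on standard Borel spaces. Let

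$$H^*(V\to Y)=\inf H(Y\mid W),$$

where the infimum is over all ways to realize the joint law of $(V,Y)$ with $W$ independent of $V$ and $Y$ a function of $(V,W)$. To within one bit, $H^*$ is the least expected length of a prefix-free message that simulates the channel from $V$ to $Y$ using common randomness [13].

By (5), $C$ is an increasing bijection of $(0,\infty)$. Exchanging the roles of model and key gives the following theorem (Appendix F).

**Theorem 5.** For every $I>0$,

$$\sup_{(V,Y):\ I(V;Y)\le I}H^*(V\to Y)\;=\;C^{-1}(I)\;=\;\min_{0<s<1}\frac{I+\log\Gamma(1-s)}{s}-\gamma .$$

The supremum is unchanged if $V$ and $Y$ are restricted to finite alphabets.

By Corollary 3, the optimal bound is $(1+o(1))\pi\sqrt{I/3}$ for small $I$, and $I+\log I+1-\gamma+o(1)$ for large $I$. With all quantities in bits, the latter is $I+\log_2I+0.081\ldots+o(1)$.

For watermarking, Theorem 5 gives the exact worst-case cost of not knowing the prompt. Let $D=I(Q;X)$, the decoder's excess log-loss in predicting a token. Then

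$$\mathbb EH(Q)-R_{\rm cap}(Q)=H^*(Q\to X)-D\le C^{-1}(D)-D .$$

The right side is also the supremum of the left side over sources with $I(Q;X)\le D$, as the sources in Appendix F show.

## V. Numerical Values

The table evaluates (5) in bits per token. Each rate is guaranteed at the stated entropy for every vocabulary size.

| $\beta$ | Zipf exponent of the worst source | Entropy $h$ | Capacity $C(h)$ |
|---|---|---|---|
| 1/4 | 4 | 0.734 | 0.098 |
| 1/3 | 3 | 1.069 | 0.197 |
| 1/2 | 2 | 2.000 | 0.591 |
| 2/3 | 3/2 | 3.686 | 1.591 |
| 3/4 | 4/3 | 5.266 | 2.716 |

For a finite-length example, take any unedited text of 300 tokens with average surprisal at least 2 bits. With $\beta=1/2$ and $\rho=0.3$, the bound (3) shows that a 16-byte message is recovered with error probability below $0.7\%$. This figure assumes an exhaustive search over messages.

## VI. Conclusion

The payload that can be guaranteed at a given entropy is $C_N(h)$, and its large-vocabulary limit is the Cramér rate function of the centered Gumbel distribution. Gumbel-max sampling attains it, and Gumbel-softmax models show that it cannot be improved. The inverse of the same rate function is the optimal bound in the strong functional representation lemma.

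**Broader Impact.** The formula lets a provider choose an identifier length from a quantity measured during generation. It also shows how much information a model could leak without changing its output distribution.

**Limitations.** Theorem 2 is a worst-case result. A particular source may allow a higher rate, and we do not evaluate (1) for every source. Watermarkers that query the model on alternative continuations lie outside the causal model. The side information is ideal and is used for one text. The polynomial-time code is analyzed only for unedited text, and we have not run experiments.

## Appendix A. Gumbel Duality

The first lemma is the classical Gumbel-max property.

**Lemma A.1.** Let $q$ be a distribution on a finite or countable set, and let $G$ be a Gumbel vector. Let $A$ be the maximum of $\log q(x)+G(x)$, and let $X$ be the maximizer. Then $X\sim q$, and $A$ is standard Gumbel and independent of $X$. Consequently

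$$G(X)=A-\log q(X),\qquad \mathbb E\,G(X)=\gamma+H(q).$$

*Proof.* The variables $e^{-G(x)}/q(x)$ are independent exponentials with rates $q(x)$. Their minimum is $e^{-A}$, and

$$\Pr(X=x,\ e^{-A}>u)=\int_u^\infty q(x)e^{-q(x)v}e^{-(1-q(x))v}\,dv=q(x)e^{-u}.\qquad\square$$

**Lemma A.2.** Let $Z$ be a Gumbel vector on $\mathcal X$ that is independent of $W$. Let $X\in\mathcal X$ have any joint law with $(W,Z)$, and let $\mu_W$ be its conditional law given $W$. Then

$$H(X\mid W)\ge\mathbb E\,Z(X)-\gamma .$$

Equality holds if and only if $X=\arg\max_x\{\log\mu_W(x)+Z(x)\}$ almost surely.

*Proof.* We have $\log\mu_W(X)+Z(X)\le\max_x\{\log\mu_W(x)+Z(x)\}$. Given $W$, the right side is standard Gumbel by Lemma A.1, and its maximizer is almost surely unique. Take expectations. $\square$

**Lemma A.3.** Let $Z$ and $G$ be independent Gumbel vectors, let $\beta>0$, and let $X=\arg\max_x\{Z(x)+\beta(\theta(x)+G(x))\}$.

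1. The law of $X$ is $\operatorname{softmax}(\theta+Z/\beta)$ given $Z$, and $\operatorname{softmax}(\beta(\theta+G))$ given $G$. Moreover,
$$H(X\mid Z)=\mathbb E\,G(X)-\gamma,\qquad H(X\mid G)=\mathbb E\,Z(X)-\gamma.\tag{6}$$
2. Let $\theta=0$ and $0<h<\log N$. The maximum in (4) is attained at some $\beta>0$. For this $\beta$,
$$H(X\mid Z)=h,\qquad I(G;X)=\log N-H(X\mid G)=C_N(h).\tag{7}$$

*Proof.* Part 1 is Lemma A.1, applied once given $Z$ and once given $G$.

For part 2, differentiation gives

$$\Lambda_N'(\beta)=\mathbb E\sum_x\operatorname{softmax}(\beta G)(x)\,G(x)=\mathbb E\,G(X).$$

This derivative is continuous and increasing. It equals $\gamma$ at zero and tends to $\mathbb E\max_xG(x)=\gamma+\log N$ at infinity. Hence some $\beta>0$ satisfies $\Lambda_N'(\beta)=h+\gamma$. This $\beta$ attains the maximum in (4), and (6) gives $H(X\mid Z)=h$. Since $X$ is uniform,

$$I(G;X)=\mathbb E\log\big(N\operatorname{softmax}(\beta G)(X)\big)=\beta(h+\gamma)-\Lambda_N(\beta)=C_N(h).\qquad\square$$

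## Appendix B. Proof of Theorem 1

The event $\{X_{1:n}=x\}$ is an intersection of $n$ events, of which the $t$th depends only on $G_t^m$. Condition on it. By Lemma A.1, the variables

$$A_t=G_t^m(x_t)+\log P(x_t\mid x_{1:t-1})$$

are i.i.d. standard Gumbel. The codewords of the other messages keep their law and are independent of the $A_t$. Aligning the surviving tokens correctly shows that

$$D_m\ge\tau:=\imath+\sum_{t\in T}A_t .$$

For another message and a fixed alignment, the score is a sum of $\ell$ independent standard Gumbel variables. Given $\tau$, it reaches $\tau$ with probability at most $\Gamma(1-\beta)^\ell e^{-\beta\tau}$.

Take a union bound over at most $|\mathcal M|\binom n\ell\binom{n'}\ell$ such pairs. Following Gallager [20], use $\min\{1,u\}\le u^\rho$. Averaging over $\tau$ with $\mathbb Ee^{-\rho\beta A_t}=\Gamma(1+\rho\beta)$ gives (3). $\square$

## Appendix C. Proof of Theorem 2

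*Achievability:* We use concatenation [21] with a random interleaver. Let $\beta$ attain the maximum in (4). Choose $R'$ with $R<R'<C_N(h)$, and put $\eta=(C_N(h)-R')/2$. Define the normalized score

$$\sigma(a,x)=\beta a(x)-\log\frac1N\sum_ye^{\beta a(y)} .$$

By symmetry, $\mathbb Ee^{\sigma(G,x)}=1$ for a Gumbel vector $G$ and each fixed $x$. Also $|\sigma(a,x)|\le\beta(\max a-\min a)$.

Let $J=2^{\lceil\log_2n\rceil}$, $b=\lceil(\log J)/R'\rceil$ and $L=\lfloor n/b\rfloor$. Encode the message as $(c_1,\dots,c_L)$ with a Reed–Solomon code over $\mathbb F_J$ of dimension $\lceil\log|\mathcal M|/\log J\rceil$. The rate of this code tends to $R/R'<1$. It therefore corrects a fixed positive fraction of symbol errors in polynomial time.

The side information has two independent parts. The first is a uniform permutation of $[1:n]$, whose first $Lb$ entries are cut into groups $B_1,\dots,B_L$ of size $b$. The second consists of independent Gumbel vectors $G_t^j$, for $t\in[1:n]$ and $j\in\mathbb F_J$.

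At a time $t\in B_i$, the watermarker applies (2) with $G_t:=G_t^{c_i}$. At leftover times it uses $G_t:=G_t^0$. For each value of the permutation the text has law $P$. Hence the code is distortion-free, and the text is independent of the permutation.

The decoder estimates $c_i$ by the symbol $j$ that maximizes $\sum_{t\in B_i}\sigma(G_t^j,X_t)$, and then decodes the outer code. Computing all the scores takes $O(nJN)=O(n^2N)$ operations.

Fix the message and a group $B_i$. We compare the scores with the threshold $b(R'+\eta)=b(C_N(h)-\eta)$.

Given the permutation, the vectors of a wrong symbol are independent of the text. By Markov's inequality, some wrong symbol reaches the threshold with probability at most $Je^{-b(R'+\eta)}\le e^{-b\eta}$.

For the correct symbol, let $\mathcal F_{t-1}$ be generated by the permutation and $G_1,\dots,G_{t-1}$. Lemma A.1 gives

$$\mathbb E[\sigma(G_t,X_t)\mid\mathcal F_{t-1}]=\beta(H(Q_t)+\gamma)-\Lambda_N(\beta)=C_N(h)+\beta(H(Q_t)-h).\tag{8}$$

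The deviations from these conditional means are martingale differences. Their variances are at most $\beta^2\,\mathbb E(\max G-\min G)^2$. Since $B_i$ is $\mathcal F_0$-measurable, their average over $B_i$ has mean zero and variance $O(1/b)$.

Given the text, $(H(Q_t))_{t\in B_i}$ is a sample without replacement from $n$ numbers in $[0,\log N]$ whose average is at least $h$. The sample average therefore has conditional mean at least $h$ and conditional variance at most $(\log N)^2/b$.

By Chebyshev's inequality, applied to both averages, the correct symbol falls below the threshold with probability $O(1/b)$. This bound is uniform over $\mathcal L_n(h)$. The expected fraction of wrongly decoded symbols thus tends to zero. By Markov's inequality, the outer decoder succeeds with probability tending to one.

In the zero-bit case, use one Gumbel vector $G_t$ at each time, and accept when $\sum_t\sigma(G_t,x_t)\ge nR$. Markov's inequality bounds the false-alarm probability by $e^{-nR}$. By (8) and the same variance bound, the watermarked text is rejected with probability $O(1/n)$.

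*Converse:* We treat the two problems together. In each, success is an event $\{(U,X_{1:n})\in\mathcal D\}$ such that

$$\Pr\big((U,x)\in\mathcal D\big)\le e^{-nR}\quad\text{for every fixed }x\in\mathcal X^n.\tag{9}$$

For a multi-bit watermark, (9) holds because $M$ is uniform and independent of $g(x,S)$. For a zero-bit watermark, it is the false-alarm constraint.

The function $C_N$ is convex and finite on $(0,\log N)$, and hence continuous. Choose $h'\in(h,\log N)$ and $\epsilon>0$ with $C_N(h')+\epsilon<R$. Let $\beta$ correspond to $h'$ in Lemma A.3(2).

Draw independent Gumbel vectors $Z_1,\dots,Z_n$, independently of $U$. Consider the random LLM whose $t$th next-token distribution is $Q_t=\operatorname{softmax}(Z_t/\beta)$, whatever the prefix. Since $\mathbb EH(Q_t)=h'>h$, this LLM belongs to $\mathcal L_n(h)$ with probability tending to one. It therefore suffices to show that the success probability, averaged over the $Z_t$, tends to zero.

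Let $p(x\mid U)$ be the conditional law of the text given $U$, with the $Z_t$ averaged out. Let $\mu_t$ be the conditional law of $X_t$ given $(U,X_{1:t-1})$, and set

$$A_t=\max_x\{\log\mu_t(x)+Z_t(x)\}.$$

By causality, $\mu_t$ is a function of $(U,Z_{1:t-1})$. By Lemma A.1, $A_t$ is standard Gumbel given $(U,Z_{1:t-1})$. The $A_t$ are therefore i.i.d. Moreover,

$$\log p(X_{1:n}\mid U)=\sum_{t=1}^n\log\mu_t(X_t)\le\sum_{t=1}^nA_t-\sum_{t=1}^nZ_t(X_t).\tag{10}$$

Because the watermark is distortion-free, the law of $X_{1:n}$ given $Z_{1:n}$ is $\prod_tQ_t$. So for every watermark, the pairs $(Z_t,X_t)$ are i.i.d. with the law of $(Z,X)$ in Lemma A.3. By (6) and (7),

$$\mathbb E\,Z_t(X_t)=\gamma+\log N-C_N(h').$$

Apply the law of large numbers to each sum on the right of (10). With probability tending to one,

$$p(X_{1:n}\mid U)\le\lambda:=N^{-n}e^{n(C_N(h')+\epsilon)} .$$

Together with (9), this gives

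$$\Pr(\text{success})\le o(1)+\mathbb E\sum_{x\in\mathcal X^n}\lambda\,\mathbf 1_{\{(U,x)\in\mathcal D\}}\le o(1)+e^{n(C_N(h')+\epsilon-R)}\longrightarrow0.\qquad\square$$

## Appendix D. Proof of Corollary 3

For $0\le\beta<1$, Jensen's inequality gives $\Lambda_N(\beta)\le\log\Gamma(1-\beta)$. Hence $C_N\ge C$.

The random variable

$$\log\frac1N\sum_xe^{\beta G(x)}-\frac\beta N\sum_xG(x)$$

is nonnegative and converges almost surely to $\log\Gamma(1-\beta)-\beta\gamma$. Fatou's lemma and the preceding bound give $\Lambda_N(\beta)\to\log\Gamma(1-\beta)$.

The function $\phi(\beta)=\beta(h+\gamma)-\log\Gamma(1-\beta)$ is strictly concave. It has $\phi'(0)=h>0$ and tends to $-\infty$ as $\beta\to1$. Its maximizer $\beta^*$ is therefore interior, and the equation $\phi'(\beta^*)=0$ gives (5).

The concave functions $\phi_N(\beta)=\beta(h+\gamma)-\Lambda_N(\beta)$ converge pointwise to $\phi$ on $(0,1)$. They therefore converge uniformly on a closed interval around $\beta^*$. For large $N$, $\phi_N$ is smaller at both endpoints of this interval than at $\beta^*$. By concavity its global maximum lies in the interval, so $C_N(h)\to C(h)$.

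By (5), $\beta^*\to0$ as $h\to0$ and $\beta^*\to1$ as $h\to\infty$. The two expansions follow by maximizing $\phi$ with

$$\log\Gamma(1-\beta)=\gamma\beta+\frac{\pi^2\beta^2}{12}+O(\beta^3)\quad\text{and}\quad\log\Gamma(1-\beta)=-\log(1-\beta)+O(1-\beta),$$

respectively. $\square$

## Appendix E. Proof of Theorem 4

*Part 1.* Any feasible pair $(W,X)$ for $Q=Q_{\theta,\beta}$ can be realized with $W$ and the private randomness independent of $Z$. The law of $X$ given $Z$ is then $Q$. Hence $H(X)=H(\mathbb EQ)$ and $\mathbb EZ(X)$ do not depend on the sampler. By Lemma A.2,

$$I(W;X)\le H(\mathbb EQ)-\mathbb E\,Z(X)+\gamma .$$

Gumbel-max sampling with $W=G$ produces the token of Lemma A.3. By (6) it attains this bound, and its conditional entropy is $\mathbb EH(\operatorname{softmax}(\beta(\theta+G)))$.

*Part 2.* An optimal pair attains equality in Lemma A.2. Thus $X=\arg\max_x\{\log\mu_W(x)+Z(x)\}$ almost surely. Computing $\Pr(X=N\mid Z=z)$ gives, for almost every $z\in\mathbb R^N$,

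$$\Pr\Big(\mu_W(N)>0,\ \ \log\frac{\mu_W(y)}{\mu_W(N)}\le z(N)-z(y)\ \text{ for all }y<N\Big)=\operatorname{softmax}(\theta+z/\beta)(N).$$

By right-continuity in the differences $z(N)-z(y)$, this holds for every $z$. As a function of these differences, the right side is a proper distribution function on $\mathbb R^{N-1}$. So $\mu_W$ has full support almost surely, and the identity determines its law.

Gumbel-max sampling is optimal, so this law is that of $\operatorname{softmax}(\beta(\theta+G))$. The vector $\tilde G=\beta^{-1}\log\mu_W-\theta$ then has the stated properties.

*Part 3.* We first find a source $Q_{\theta,\beta}$ with the prescribed marginal and entropy. On the set where $\beta\ge0$ and $\sum_xa(x)=0$, consider

$$F(\beta,a)=\beta(h+\gamma)+\langle\bar q,a\rangle-\mathbb E\log\sum_xe^{a(x)+\beta G(x)} .$$

Replacing the log-sum by the maximum gives a continuous, positively homogeneous function $F_\infty\ge F$. For $\beta>0$, Lemma A.1 and Gibbs' inequality give

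$$F_\infty(\beta,a)=\beta\Big(h+\sum_x\bar q(x)\log\operatorname{softmax}(a/\beta)(x)\Big)\le\beta\,(h-H(\bar q))<0 .$$

For $a\ne0$ we have $F_\infty(0,a)=\langle\bar q,a\rangle-\max a<0$. Hence $F$ tends to $-\infty$ at infinity and attains its maximum.

A maximizer with $\beta=0$ would satisfy $\operatorname{softmax}(a)=\bar q$ and $\partial_\beta F=h>0$, which is impossible. So the maximizer has $\beta>0$. Put $\theta=a/\beta$ and let $X$ be as in Lemma A.3. Stationarity in $a$ says that $X\sim\bar q$, and stationarity in $\beta$ says that $\mathbb EG(X)=h+\gamma$. By (6), $Q_{\theta,\beta}$ has marginal $\bar q$ and mean entropy $h$.

Now apply Gumbel-max sampling to any source with this marginal and mean entropy. Lemma A.1 gives $\mathbb EG(X)=h+\gamma$. By Gibbs' inequality,

$$\begin{aligned}H(X\mid G)&\le-\mathbb E\log\operatorname{softmax}(\beta(\theta+G))(X)\\&=\mathbb E\log\sum_xe^{\beta(\theta(x)+G(x))}-\beta\langle\bar q,\theta\rangle-\beta(h+\gamma).\end{aligned}$$

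The last expression is the same for all such sources, and equality holds for $Q_{\theta,\beta}$. By part 1, every such source has capacity at least $R_{\rm cap}(Q_{\theta,\beta})$. $\square$

## Appendix F. Proof of Theorem 5

By the definition of $C$, we have $C(u)\le I$ if and only if $u\le(I+\log\Gamma(1-s))/s-\gamma$ for all $s\in(0,1)$. At $u=C^{-1}(I)$, equality holds for the maximizing $s$. This proves the second equality in the theorem.

*Upper bound:* We use the Poisson functional representation [13]. Let $T_1<T_2<\cdots$ be a Poisson process of rate one, with i.i.d. marks $\tilde Y_k\sim P_Y$. Let $W=(T_k,\tilde Y_k)_{k\ge1}$ be independent of $V$. Put

$$r_v=\frac{dP_{Y\mid V=v}}{dP_Y},\qquad K=\arg\min_k\frac{T_k}{r_V(\tilde Y_k)},\qquad Y=\tilde Y_K .$$

By the mapping theorem, given $V=v$, the points $(\tilde Y_k,T_k/r_v(\tilde Y_k))$ with $r_v(\tilde Y_k)>0$ form a Poisson process of intensity $P_{Y\mid V=v}\otimes dt$. So $(V,Y)$ has the required law, and $T_K/r_V(Y)$ is exponential with mean one. It follows that

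$$\mathbb E\log T_K=I(V;Y)-\gamma.\tag{11}$$

Fix $s\in(0,1)$. The sum $\Sigma=\sum_kT_k^{-1/s}$ is finite almost surely. To compute $\mathbb E\log\Sigma$, take i.i.d. standard Gumbel variables $Z_k$, independent of $W$, and let

$$B=\max_k\{Z_k-s^{-1}\log T_k\}=-s^{-1}\log\min_kT_ke^{-sZ_k}.$$

By Lemma A.1, $B-\log\Sigma$ is standard Gumbel. On the other hand, the points $T_ke^{-sZ_k}$ form a Poisson process of rate $\mathbb Ee^{sZ_1}=\Gamma(1-s)$. Their minimum is exponential with this rate, so $\mathbb EB=(\gamma+\log\Gamma(1-s))/s$. Therefore

$$\mathbb E\log\Sigma=\frac{\gamma+\log\Gamma(1-s)}s-\gamma.\tag{12}$$

Given $W$, the weights $T_k^{-1/s}/\Sigma$ form a distribution on the index $k$. By Gibbs' inequality, (11) and (12),

$$H(Y\mid W)\le H(K\mid W)\le\frac1s\,\mathbb E\log T_K+\mathbb E\log\Sigma=\frac{I(V;Y)+\log\Gamma(1-s)}s-\gamma .$$

Minimizing over $s$ gives $H^*(V\to Y)\le C^{-1}(I)$.

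*Lower bound:* Let $0<u<C^{-1}(I)$. By Corollary 3 there is an $N$ with $\log N>u$ and $C_N(u)\le I$. Take $(Z,G,X)$ from Lemma A.3(2) with $h=u$, and set $(V,Y)=(G,X)$. By (6) and (7),

$$I(V;Y)=C_N(u)\le I,\qquad \mathbb E\,G(Y)=u+\gamma .$$

Here $V$ is itself a Gumbel vector. Lemma A.2 therefore gives $H(Y\mid W)\ge u$ for every $W$ independent of $V$. Letting $u\uparrow C^{-1}(I)$ proves the first equality in the theorem.

In this construction $Y$ already has a finite alphabet. To make $V$ finite as well, let $V_j$ be the cell containing $G$ in the $j$th of a refining sequence of finite partitions that generate the Borel sets of $\mathbb R^N$. By data processing, $I(V_j;Y)\le I$.

Any representation of $(V_j,Y)$ can be realized with $W$ independent of $G$. The conditional law of its output given $G$ is then $P_{Y\mid V_j}$. By Lemma A.2,

$$H^*(V_j\to Y)\ge\mathbb E\sum_yG(y)\,P_{Y\mid V_j}(y)-\gamma .$$

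By martingale convergence and dominated convergence, the right side tends to $u$ as $j\to\infty$. $\square$
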